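# How Many Unfair Decisions Does Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabbari, Joseph, Kearns, Morgenstern and Roth require that a learner never favor an action over one whose long-term value is larger by more than $\alpha$. This costs time exponential in the horizon $L=1/(1-\gamma)$, and they asked whether relaxing the requirement at some steps would help. We show that, with $n$ states and $k$ actions, a learner that is near-optimal after $k^h$ steps needs
$$\tilde\Omega\Big(\frac{nkL^2}{\alpha^2}\min\{\gamma^h,\;L\gamma^{2h}\}\Big)$$
unfair rounds, for $h$ up to about $L\ln(L/\alpha)$ and $h^2\lesssim n\le k^L$. For small $\alpha$ we give an algorithm that matches this curve up to logarithmic factors. In particular, $k^L$ steps buy almost no more fairness than polynomially many. The unfair rounds also cannot be spread out: a single state may have to bear a large share of them.

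## 1 Introduction

An algorithm that screens job applicants or approves loans affects people while it is still learning. Jabbari et al. [7] therefore proposed that reinforcement learning be fair at every step. Their *approximate-action fairness* forbids giving an action more probability than another action whose optimal value $Q^*$ is larger by more than $\alpha$. Optimal play and uniformly random play both obey this rule, but directed exploration may break it. The price is a learning time exponential in $L=1/(1-\gamma)$, where $\gamma$ is the discount factor.

A natural remedy is to forgive some decisions. A firm could run a limited pilot program in which it recruits from an unfamiliar pool without knowing that this is justified, and obey the rule at all other times. Jabbari et al. leave open whether such a relaxation can improve performance while still preventing discrimination. They warn that the forgiven decisions might all fall on one small population [7, Sections 1.2 and 5]. We determine how large the pilot program must be, and show that their concern is justified.

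**Our Results** We give the learner a *budget* $B$ of unfair rounds for its whole lifetime. The trade-off between budget and learning time is described by
$$\Phi(h)=\frac{nkL^2}{\alpha^2}\min\{\gamma^h,\;L\gamma^{2h}\}.$$
Our main result is the lower bound of Section 3.

**Theorem** (Informal statement of Theorem 1 and Corollary 2). *Becoming near-optimal in $k^h$ steps requires a budget of $\tilde\Omega(\Phi(h))$. If each state has its own budget, that budget must be $\tilde\Omega(\Phi(h)/h^2)$.*

Section 4 shows that the first bound cannot be improved.

**Theorem** (Informal statement of Theorem 4). *If $\alpha\le L\gamma^h/n$, a budget of $\tilde O(\Phi(h))$ suffices to become near-optimal in $k^h$ times a polynomial number of steps.*

The curve has three regimes.

| Learning time $k^h$ | Budget, up to logarithmic factors |
|---|---|
| from polynomial up to $k^{L}$ | $nkL^2/\alpha^2$ |
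| from $k^L$ up to $k^{L\ln L}$ | $nkL^2\gamma^h/\alpha^2$ |
| beyond $k^{L\ln L}$ | $nkL^3\gamma^{2h}/\alpha^2$ |

So a budget does restore polynomial time. But a budget smaller by only polylogarithmic factors leaves the exponential barrier in place.

### 1.1 Related Work

The closest work is [7], which builds on the meritocratic fairness of Joseph et al. [9] and treats the case $B=0$. Its lower bounds use a deterministic chain that can be crossed in $n$ deliberate steps. Moreover, advancing is optimal in both of its instances, so a learner that always advances is approximate-action fair on both. A different construction is needed, and our proof does not rely on those bounds.

Later work on fair reinforcement learning has mostly studied group-level constraints [4, 8, 17]; see the survey [16]. Gillen et al. [6] count unfair rounds in contextual bandits with an unknown similarity metric. We know of no earlier lower bound on the budget for the notion of [7].

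An upper bound on the budget follows from PAC-MDP theory, because playing an action with gap above $\alpha$ deterministically is a PAC-MDP mistake. This gives $\tilde O(nkL^3/\alpha^2)$ for small $\alpha$ [18], which is a factor $L$ above our first regime. PAC-MDP lower bounds [13] do not transfer, since they charge for uniformly random play, which is always fair.

We borrow several tools. The lower bound uses combination locks [12] and a tree with one biased arm [5]. The new ingredient is the wiring between the locks, which hides the location of the unfair step. The algorithm follows the outline of E$^3$ [11], R-MAX [1] and Fair-E$^3$ [7]. It uses random trajectories [10] and paired upper and lower estimates [3]. Its bonuses of order $1/N$, and the approximate optimism used to analyze them, are adapted from Lee and Oh [14]; see also [15].

### 1.2 Strengths and Limitations of Our Model

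The lower bound asks only for constant accuracy. It holds for rapidly mixing MDPs, and even if the learner knows everything except the location of one biased arm.

It is a worst-case bound, and it needs $n\gtrsim h^2$ states. When $\alpha>L\gamma^h/n$, our upper bound exceeds it by a factor $n\alpha/(L\gamma^h)$, and we do not close this gap. The factor is the second-order $n^2k$ term familiar from unconstrained learning [14]. No constants have been optimized.

## 2 Preliminaries

An MDP has $n$ states, $k\ge2$ actions and transition kernel $P$. State $s$ pays a reward in $[0,1]$ with mean $r(s)$, drawn independently of the transition. We write $V^*,Q^*\in[0,L]$ for the optimal discounted values, and $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. Throughout, $\gamma\in[0.9,1)$ and $\alpha\in(0,1]$.

As in [7], we assume that the stationary distribution of a policy does not depend on the start state. Fix an optimal stationary policy $\pi^*$ with stationary distribution $\mu^*$. Its *$\epsilon$-mixing time is at most $T^*$* if, for every start state and every $T\ge T^*$, the average of the laws of $s_1,\dots,s_T$ is within $\epsilon$ of $\mu^*$ in $\ell_1$.

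**Definition 1** ($\epsilon$-optimality [7]). An algorithm is *$\epsilon$-optimal in $\mathcal T$ steps* on an MDP if, for all $T\ge\mathcal T$,
$$\mathbb E_{s\sim\mu^*}V^*(s)-\frac1T\,\mathbb E\sum_{t=1}^TV^*(s_t)\le 2\epsilon L.\tag{1}$$

The definition in [7] also excludes a failure event of probability $\delta$. This moves the expectation by at most $\delta L$, so it changes $\epsilon$ by at most $\delta/2$.

### 2.1 Notions of Fairness

Let $p_t$ be the algorithm's distribution over actions in round $t$, given the history.

**Definition 2** (Budgeted fairness). Round $t$ is *unfair* if there are actions $a,a'$ with
$$Q^*(s_t,a)>Q^*(s_t,a')+\alpha\quad\text{and}\quad p_t(a)<p_t(a').$$
An algorithm is *$(\alpha,B,\delta)$-fair* on an MDP if, with probability at least $1-\delta$, at most $B$ rounds are ever unfair.

The case $B=0$ is $\alpha$-action fairness. Our lower bound also holds if the history includes a private random seed, while our algorithm needs none.

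For an integer $h\ge 1$, put $\lambda=1+h/L$. We will always have $\gamma^h\ge\alpha/L$, so $\lambda\le1+\ln(L/\alpha)$.

## 3 Lower Bounds

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following holds. Let $h\ge1$ be an integer with*
$$Ch^2\le n\le k^L,\qquad k^h\ge C(h+L),\qquad \gamma^h\ge C\alpha/L,$$
*and let $\epsilon\le1/100$ and $\delta\le c/\lambda$. There is a finite family of MDPs with $n$ states, $k$ actions and $\epsilon$-mixing time at most $\lceil 2(h+L)/\epsilon\rceil$ with this property: if an algorithm is $(\alpha,B,\delta)$-fair and $\epsilon$-optimal in $k^h$ steps on each of them, then*
$$B\ge c\,\Phi(h)/\lambda^3.$$

For $h\le L$ this says $B=\Omega(nkL^2/\alpha^2)$, with constant $\epsilon$ and $\delta$ and no logarithmic loss.

The proof counts unfair rounds at no more than $7h^2$ states. Dividing by this number gives the following.

**Corollary 2.** *In Theorem 1, replace the fairness hypothesis by the requirement that, with probability at least $1-\delta$, no single state has more than $B'$ unfair rounds. Then $B'\ge c\,\Phi(h)/(7h^2\lambda^3)$.*

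For a polynomial-time learner, $h$ is logarithmic. The allowance for one state must then be nearly the entire budget, and it grows almost linearly with the size of the MDP.

We now describe the construction. The difficulty is that $Q^*$ assumes optimal behavior afterwards, so a long exploratory detour may contain only one unfair step. A learner that knew this step could randomize there and lose only a factor $k$. We therefore make the location of the step depend on the very fact that the learner is trying to discover.

Put
$$\ell=\min\{h,\lceil L\rceil\},\qquad m=h+\ell,\qquad v=\lfloor\min\{\gamma^{-h},L\}\rfloor,$$
$$\rho=\frac1{h+L},\qquad\beta=\gamma(1-\rho),\qquad\Lambda=\frac1{1-\beta},\qquad q=\frac{4\alpha}{\beta\Lambda},\qquad\eta=\frac{10^9\alpha}{L\gamma^h}.$$

**Definition 3** (Lower bound example). There is a start state $o$, four states $s_+,s_-,s_\circ,s_c$, and $m$ *locks*. Lock $j$ consists of:

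- *guards* $(j,1),\dots,(j,m)$;
- *tolls* $(j,m+1),\dots,(j,m+v)$;
- a $k$-ary tree of $\lfloor n/(4m)\rfloor$ states, filled in breadth-first order, with root $(j,m+v+1)$.

In a tree, actions lead to children. An action with no child is an *arm*, and playing it is a *pull*. Any remaining states are unreachable copies of $s_\circ$. The reward is $1$ at $s_+$ and $s_c$, $0$ at $s_-$, and $1/2$ elsewhere.

At $o$, at guards and at tolls, one action is *forward* and the other $k-1$ are *exits*. Every action at every state resets to $o$ with probability $\rho$. Otherwise the transitions are as follows.

| State | Forward | Exit |
|---|---|---|
| $o$ | $s_-$ with probability $q$, else $(1,1)$ | $s_c$ |
| guard $(j,i)$ | $(j,i+1)$ | $(i,1)$ or $s_\circ$, equally likely |
| toll $(j,i)$ | $s_-$ with probability $q$, else $(j,i+1)$ | $s_\circ$ |

The states $s_+,s_-,s_\circ$ stay where they are. The state $s_c$ moves to $s_-$ with probability $(1-\beta)/\beta$ and otherwise stays.

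In $M_0$, every arm leads to $s_+$ or $s_-$ with equal probability. For each arm $z$, the MDP $M_z$ differs only in that $z$ leads to $s_+$ with probability $1/2+\eta$.

A *push* is a round in which forward has probability greater than $1/k$. In such a round forward is favored over some exit.

**Lemma 3.**

*(a) In $M_0$, every push at $o$ or at a toll is unfair.*

*(b) If $z$ is in lock $i$, then in $M_z$ every push at a guard $(j,i)$ with $j\ne i$ is unfair.*

*(c) Let $z$ be in a lock $i\le\ell$, and let $\rho T\ge1000$. Suppose that in $M_z$ the expected number of exits played at $o$ in the first $T$ rounds is at least $\rho T/3$. Then (1) fails at $T$ for every $\epsilon\le1/100$.*

The lemma and the theorem are proved in Appendix A.1. Here is the outline.

By (a) and (c), the learner must tell $M_0$ from the $M_z$. This takes about $nk/\eta^2$ pulls, and each pull requires crossing a lock. Until then, (b) shows that any guard position could be the unfair one, so the learner cannot push more than $B$ times at many positions. Crossing the guards with few pushes succeeds with probability at most $k^{-h}$. Hence only about $B$ crossings occur in the time available. By (a), the tolls cost about $v$ further unfair rounds per pull. Altogether $B\gtrsim v\cdot nk/\eta^2$, which is of order $\Phi(h)$.

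*Remark.* At $B=0$, Theorem 1 rules out time $k^h$ for $h$ up to about $L\ln(L/\alpha)$. Theorem 6 of [7] displays the factor $k^{L+5}$, but its proof uses $k^{H}$ for a horizon time $H$ containing such a logarithm. That logarithm has to remain in the exponent.

## 4 A Learning Algorithm with a Matching Budget

We call our algorithm Probe-E$^3$.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1/2)$, let $T^*$ be a known bound on the $\epsilon$-mixing time, and let $h\ge1$ be an integer with $\gamma^h\ge\alpha/L$. Then Probe-E$^3$ is $(\alpha,B,\delta)$-fair with*
$$B=\tilde O\Big(\Big(1+\frac{n\alpha}{L\gamma^h}\Big)\Phi(h)\Big),$$
*and it is $\epsilon$-optimal in $k^h\cdot\mathrm{poly}(n,k,L,T^*,1/\alpha,1/\epsilon,\log(1/\delta))$ steps. Here $\tilde O$ hides factors polylogarithmic in $nkLT^*/(\alpha\epsilon\delta)$.*

Since $\Phi(h+L)\ge\Phi(h)/9$, a polynomial factor in the time that is at most $k^L$ changes the budget only by a constant factor.

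For example, take $k=2$, $n=L^3$, $\alpha=L^{-5}$, $T^*=L^2$, $\delta=1/L$ and $\epsilon=1/100$, with $L$ large. Then Theorems 1 and 4 give a minimal budget of $\tilde\Theta(\Phi(h))$ for every $h$ between a constant multiple of $\log L$ and $2L\ln L$. This range includes all three regimes.

### 4.1 Informal Description of Probe-E$^3$

The algorithm works in phases. At a *known* state it can identify near-optimal actions, and it runs a *block* that uses only such actions.

At an unknown state it computes an optimistic plan and runs a *probe*. The probe plays uniformly for up to $h$ steps. It starts to follow the plan deliberately only if all $h$ random actions happen to agree with it. Uncertainty within $h$ steps is thus removed without unfairness. The budget is spent on more distant uncertainty, which is discounted by $\gamma^h$ and need only be reduced to about $\alpha\gamma^{-h}$.

### 4.2 Known States in Probe-E$^3$

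Quantities below are indexed by a depth $j$, and the formulas are for $0\le j\le h$. At depths $j>h$, all parameters, estimates and planned policies equal those at depth $h$. Let $\delta_0=\min\{\delta,\epsilon\}/8$ and
$$\sigma_j=\frac{\alpha}{100\gamma^j},\qquad\theta_j=\frac{\sigma_j}{5\lambda L^2},\qquad\iota=\ln\frac{6hnk(\bar N+1)^2}{\delta_0},\qquad\kappa_j=\iota\Big(\frac{24}{\theta_j}+18nL\Big).$$
Here $\bar N$ is the least positive integer with
$$\bar N\ge\max\{25L\kappa_0/\alpha,\;576\,n\iota (T^*/\epsilon)^2\}.\tag{2}$$
The right side depends only logarithmically on $\bar N$, so $\bar N$ is polynomial in the parameters.

For each state-action pair we keep its first $\bar N$ samples. Let $N\le\bar N$ be their current number, and let $\hat r,\hat P$ be the empirical estimates. The pair is *saturated* if $N=\bar N$.

At the start of each phase, put $b_j=\iota/(\theta_jN)$ and compute for every pair
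$$\overline Q_j=\min\{L,\;\hat r+\gamma\hat P\overline V_{j+1}+b_j\},\qquad \underline Q_j=\max\{0,\;\hat r+\gamma\hat P\underline V_{j+1}-b_j\},$$
where $\overline V_j$ and $\underline V_j$ are the maxima over actions. If $N=0$, use the values $L$ and $0$. At depth $h$ these are fixed-point equations of monotone contractions. Monotonicity gives $0\le\underline Q_j\le\overline Q_j\le L$.

**Definition 4** (Known state). A pair is *certified* at the first phase in which $\overline Q_0-\underline Q_0\le\alpha/5$. We then record $\tilde Q=\overline Q_0$. A state $s$ is *known* once all its pairs are certified. Its *allowed* actions are those with $\tilde Q(s,a)\ge\max_{a'}\tilde Q(s,a')-\alpha/2$.

### 4.3 Planning in Probe-E$^3$

Counts and estimates are frozen during a phase.

**Probes.** Suppose the phase starts at an unknown state $s$. At step $0$, the planned action is any $a$ for which $(s,a)$ is uncertified. At step $j\ge1$, it is an action maximizing $\overline Q_j$ at the current state.

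The planned action is played with probability $1/k$ if $j<h$, and with probability $\gamma$ if $j\ge h$. The other actions share the remaining probability equally.

Give a pair the weight $\psi=1/(N+1)$ if it is unsaturated, and $\psi=0$ otherwise. The *progress* $\xi$ of the probe is the sum of these weights over the steps at which the planned action was played. The probe ends as soon as another action is played or $\xi\ge1$.

**Blocks.** Suppose the phase starts at a known state. The block plays allowed actions for $T^*$ rounds, but ends early on an *escape*. An escape is playing an unsaturated pair or arriving at an unknown state.

The *score* of a block is the sum of the mean rewards in the rounds where it plays a saturated pair, plus $1$ for each of the rest of the $T^*$ rounds. The block follows a deterministic policy that maximizes the expected score in the empirical model.

### 4.4 Analysis of Probe-E$^3$

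Appendix A.2 defines when the current samples are *accurate*, and proves the next two lemmas. A phase is *good* if the samples were accurate at its start and at the start of every earlier phase.

**Lemma 5.** *With probability at least $1-\delta_0$, all phases are good. In a good phase:*

*(a) at each known state, every optimal action is allowed, and every allowed action has gap at most $\alpha$;*

*(b) the true and empirical expected scores of any block policy differ by at most $\epsilon T^*/8$.*

**Lemma 6** (Probe lemma). *Let $U=40\gamma^h\kappa_h/\alpha$. Given the history at the start of a good probe,*
$$\mathbb E\,\xi\ge\frac1{k^hU}\qquad\text{and}\qquad\mathbb E[\text{unfair rounds in the probe}]\le U\min\{L,\gamma^{-h}\}\,\mathbb E\,\xi.$$

*Proof of Theorem 4.* We first bound the total progress. Suppose a probe plays an unsaturated pair $x$ times as planned. This contributes $x/(N+1)\le\xi<2$, and hence at most $2\ln\frac{N+1+x}{N+1}$. For a fixed pair, the intervals $[N+1,N+1+x]$ from different probes have disjoint interiors and lie in $[1,3\bar N]$. So the total progress is always at most
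$$\Xi=2nk\ln(3\bar N).$$

*Fairness.* Good blocks have no unfair rounds, by Lemma 5(a). Put $\bar B=U\min\{L,\gamma^{-h}\}\,\Xi$. Since
$$U=\Theta\Big(\iota\lambda\Big(\frac{L\gamma^h}{\alpha}\Big)^2+\iota n\frac{L\gamma^h}{\alpha}\Big),$$
$\bar B$ obeys the bound in the theorem. The definition of $U$ also gives $\bar B\ge L$.

Fix any stopping time. By Lemma 6, the good probes that start later contain at most $\bar B$ unfair rounds in conditional expectation. The current probe adds at most $L$, since that bounds its expected number of remaining non-uniform steps. By Markov's inequality, each further $\lceil4\bar B\rceil$ unfair rounds in good probes have conditional probability at most $1/2$. So the budget $B=\lceil4\bar B\rceil\lceil\log_2(2/\delta)\rceil$ is exceeded with probability at most $\delta/2+\delta_0\le\delta$.

*Performance.* Let $g=\mu^*\cdot r$. Averaging the Bellman equation over $\mu^*$ gives $\mathbb E_{\mu^*}V^*=Lg$. For any algorithm, $\mathbb EV^*(s_t)\ge\mathbb E\,r(s_t)+\gamma\,\mathbb EV^*(s_{t+1})$. Summing over $t$ gives
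$$\mathbb E\sum_{t\le T}V^*(s_t)\ge L\Big(\mathbb E\sum_{t\le T}r(s_t)-L\Big).\tag{3}$$

Put $g'=g-5\epsilon/4$. We may assume $g'\ge0$, since otherwise (1) is trivial.

In a good block, $\pi^*$ uses only allowed actions. Its expected score is at least its expected reward over $T^*$ rounds, which is at least $T^*(g-\epsilon)$. By Lemma 5(b), the chosen policy has expected score at least $T^*g'$. Also,
$$\sum_{t\in\text{block}}(g'-r(s_t))\le T^*g'-\text{score}+2T^*\mathbf 1[\text{escape}].$$
So the left side has expectation at most $2T^*\,\mathbb P(\text{escape})$.

Let $J$ be the number of good probes. Lemma 6 gives $\mathbb EJ\le k^hU\Xi$, and each probe has expected length at most $h+L$.

Unsaturated pairs cause at most $nk\bar N$ escapes. After any other escape from a good block, either a state becomes known, or a good probe starts, or the phases stop being good. Hence
$$\mathbb E\sum_{t\le T}(g'-r(s_t))\le\underbrace{2T^*(nk\bar N+n+1+\mathbb EJ)+(h+L)\,\mathbb EJ+T^*}_{R}+\delta_0T.$$
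The lone $T^*$ accounts for a block cut off at round $T$, and $\delta_0T$ accounts for phases that are not good. By (3), inequality (1) holds for all $T\ge2(R+L)/\epsilon$. This threshold is at most $k^h$ times a polynomial. ∎

## 5 Discussion and Future Work

Forgiving some decisions makes efficient learning possible. In the worst case, however, the number forgiven is essentially the same for all learning times from polynomial to $k^L$, and it cannot be shared evenly among the states. A relaxation that protects small populations and allows polynomial time must therefore do more than limit the number of unfair rounds.

Two parameter ranges remain open. One is $n>L\gamma^h/\alpha$, where our bounds differ by the second-order term. The other is $n\ll h^2$, where there are too few states for our locks. It would also be useful to know which structural assumptions on an MDP allow a much smaller budget.

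## A Omitted Proofs

### A.1 Omitted Proofs for Section 3

We take $C$ sufficiently large and then $c$ sufficiently small. Since $L\ge10$ and $1/L\le1-\beta\le2/L$, we have
$$\frac L2\le\Lambda\le L,\quad\beta\ge0.8,\quad\beta^L\ge0.1,\quad\beta^h\ge\frac{\gamma^h}{e},\quad qv\le\frac{10}{C}\le\frac12,\quad\eta\le\frac1{100}.\tag{4}$$

We also have $m\le2h$ and $1\le v\le h$. So $o$, the guards and the tolls number at most $7h^2$, and the construction fits in $n$ states. Each tree has depth at most $\log_kn+1\le L+1$. It has $K=(k-1)\lfloor n/(4m)\rfloor+1$ arms, so $mK\ge nk/16$.

Because of the resets, every stationary policy has a unique stationary distribution, and the law of $s_t$ is within $2(1-\rho)^{t-1}$ of it in $\ell_1$. This gives the stated mixing time.

*Proof of Lemma 3.* Consider the *reduced* MDP, which has no resets, discount $\beta$ and rewards $r-1/2$. Let $V,Q$ be its optimal values. Substituting into the Bellman equation shows that $V^*-V$ and $Q^*-Q$ both equal the constant $L(1/2+\gamma\rho V(o))$. So we may work with $V$ and $Q$.

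We have $V(s_\pm)=\pm\Lambda/2$ and $V(s_\circ)=V(s_c)=0$. At $o$ and at a toll, exits are worth $0$. Forward is worth $-2\alpha+\beta(1-q)V(s')$, where $s'$ is the next lock state. Thus $V\ge0$ except at $s_-$. The biased arm is worth $\beta\eta\Lambda$, so $V\le\eta\Lambda$ except at $s_+$.

In a lock $j$ without a biased arm, the tree states and the tolls have value $0$. Backward induction along its guards gives
$$V(j,i)\le\tfrac12\max_{i\le i'\le m}V(i',1)\qquad(i\le m+1),\tag{5}$$
where an empty maximum is $0$.

(a) In $M_0$, (5) applies to every lock, so all $V(j,1)$ vanish. At $o$ and at the tolls, forward is therefore worth $-2\alpha$, while exits are worth $0$.

(b) Let $W=V(i,1)$. Going straight from $(i,1)$ to $z$ and pulling it takes at most $h+4L$ steps. By (4),
$$W\ge\beta^{h+4L}(1-q)^v\eta\Lambda-2\alpha\beta^mv\ge\frac{10^5\alpha}{4e}-2\alpha\ge1000\alpha.$$
Let $W'=\max_{j\ne i}V(j,1)$. By (5), $W'\le\frac12\max\{W,W'\}$, so $W'\le W/2$. For $j\ne i$, (5) then gives $V(j,i+1)\le W/4$.

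At $(j,i)$, exits are worth $\beta W/2$ and forward is worth at most $\beta W/4$. The difference exceeds $\alpha$.

(c) Here $V(1,1)\ge\beta^\ell W/2\ge40\alpha$, so forward is the only optimal action at $o$. Run $\pi^*$ from $o$ in the reduced MDP. It never enters $s_c$. At every visited state other than the absorbing states $s_\pm$, we have $0\le V(s_t)=\beta\,\mathbb E[V(s_{t+1})\mid s_t]$. So $V(s_t)$ is a submartingale starting from $V(o)\ge0$. Since $\mu^*$ is a mixture of the laws of these $s_t$, we get $\mathbb E_{\mu^*}V\ge0$.

Now consider the first $T$ rounds of the algorithm in $M_z$. For every state other than $o$, entries exceed departures by $0$ or $1$. All counts below are expectations.

The state $s_c$ is entered at least $(1-\rho)\rho T/3\ge0.3\rho T$ times. From there the process moves to $o$ with probability $\rho$, and to $s_-$ with probability $(1-\rho)(1-\beta)/\beta\ge\rho$. So there are at least $(0.3\rho T-1)/2$ moves from $s_c$ to $s_-$.

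Only pulls enter $s_+$, and each pull enters $s_+$ with probability at most $2\eta$ more than it enters $s_-$. There are at most $\rho T+1$ pulls, since each needs its own visit to $o$.

Let $x_\pm$ be the time spent in $s_\pm$. There are $\rho x_\pm$ departures from $s_\pm$, so
$$\rho(x_+-x_-)\le2\eta(\rho T+1)-\frac{0.3\rho T-1}2+1\le-0.12\rho T.$$
Therefore
$$\frac1T\,\mathbb E\sum_{t\le T}V(s_t)\le\eta\Lambda+\frac{\Lambda(x_+-x_-)}{2T}\le-0.05\Lambda\le-0.025L<-2\epsilon L.\qquad∎$$

*Proof of Theorem 1.* Let $\omega=\ell/m$. Then $1/(2\lambda)\le\omega\le1/2$ and $\omega\ge1/(2h)$. Let $\zeta=1/400$, and note that $\delta\le\zeta\omega$ for small $c$. Define
$$N=\Big\lfloor\frac{\zeta^2\omega^2mK}{2\eta^2}\Big\rfloor,\qquad X=100\Big\lfloor\frac{vN}{10^4}\Big\rfloor,\qquad T=\frac{Xk^h}{100}.$$
Since $\omega^2mK\ge C/32$, we have $N\ge10^4$. It follows that $X\ge100$, $T\ge k^h$ and $\omega X/2\ge c\,\Phi(h)/\lambda^3$.

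Suppose, for a contradiction, that $B$ is an integer with $B\le\omega X/2$. The assumption $k^h\ge C(h+L)$ gives $\rho T\ge CX/100\ge\max\{1000,20B\}$.

*Step 1: few pulls reveal little.* Let $\tau$ be the round of the $N$th pull, or $T$ if that is earlier. Let $\mathrm{TV}_z$ be the total variation distance between the laws of the history through round $\tau$ in $M_0$ and in $M_z$. Let $N_z$ count the pulls of $z$ in that history.

By the chain rule, the relative entropy between the two laws is at most $4\eta^2\,\mathbb E_0N_z$. Pinsker's and Jensen's inequalities then show, for every set $Z$ of arms, that
$$\frac1{|Z|}\sum_{z\in Z}\mathrm{TV}_z\le\eta\sqrt{2N/|Z|}.\tag{6}$$
The right side is at most $\zeta\omega$ when $Z$ contains all arms. It is at most $\zeta$ when $Z$ contains the arms of the first $\ell$ locks.

*Step 2: the guards are rarely crossed.* An *attempt* starts at each visit to a state $(j,1)$ and lasts while the process advances through the guards. It is *complete* if it reaches the first toll. It is *lucky* if it plays forward in at least $h$ rounds that are not pushes.

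In a lucky attempt, the first $h$ rounds without a push all produce forward. This has conditional probability at most $k^{-h}$. At most $T$ attempts start by round $T$, so Markov's inequality gives
$$\mathbb P_0(\text{at least }X\text{ of them are lucky})\le0.01.$$

A complete attempt in lock $j$ that is not lucky pushes at $\ell+1$ or more guards. At least $\ell$ of these are guards $(j,i)$ with $i\ne j$. Let $E$ be the event that $X$ such attempts are completed by round $\tau$.

On $E$, let $u_i\le X$ count how many of the first $X$ of them push at a guard $(j,i)$ with $j\ne i$. Then $\sum_iu_i\ge\ell X$. The indices with $u_i\le B$ contribute at most $mB\le\ell X/2$. So at least $\ell/2$ indices have $u_i>B$.

Let $A_i$ be the event that more than $B$ pushes occur by round $\tau$ at the guards $(j,i)$ with $j\ne i$. By Lemma 3(b), $\mathbb P_z(A_i)\le\delta$ for every arm $z$ in lock $i$. Averaging over arms and using (6),
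$$\frac\ell2\,\mathbb P_0(E)\le\sum_{i=1}^m\mathbb P_0(A_i)\le m(\delta+\zeta\omega)\le2\zeta\ell.$$
So $\mathbb P_0(E)\le0.01$, and
$$\mathbb P_0(2X\text{ attempts are completed by round }\tau)\le0.02.\tag{7}$$

*Step 3: the tolls lose a further factor $v$.* Let $\tau'$ be the earliest of three rounds: $\tau$, the round of the $(2X)$th visit to a first toll, and the round of the $(B+1)$st push at a toll. By (7) and Lemma 3(a), $\mathbb P_0(\tau'<\tau)\le0.02+\delta$.

Let $y_i$ and $f_i$ be the expected numbers of visits and pushes at position $m+i$ through round $\tau'$ in $M_0$, summed over all locks. For $1\le i\le v$,
$$y_{i+1}\le y_i\qquad\text{and}\qquad y_{i+1}\le y_i/2+f_i.$$
Summing the second inequality and using the first,
$$v\,y_{v+1}\le\sum_{i=2}^{v+1}y_i\le y_1+2\sum_{i=1}^vf_i\le2X+2(B+1)\le4X.$$
Each pull needs its own visit to a tree root. So $N$ pulls occur by round $\tau'$ with probability at most $4X/(vN)\le0.04$. Hence
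$$\mathbb P_0(N\text{ pulls occur by round }T)\le0.06+\delta.$$

*Step 4: the learner is not near-optimal.* Let $F$ be the event that the first $T$ rounds contain fewer than $N$ pulls and at most $B$ pushes at $o$. It is determined by the history through round $\tau$. By Step 3 and Lemma 3(a), $\mathbb P_0(F)\ge0.93$. By (6), some arm $z$ in the first $\ell$ locks has $\mathbb P_z(F)\ge0.9$.

The number of visits to $o$ stochastically dominates a binomial variable with parameters $T$ and $\rho$. By Chebyshev's inequality, it is at least $0.9\rho T$ with probability at least $0.9$.

So in $M_z$, with probability at least $0.8$, there are at least $0.9\rho T-B\ge0.85\rho T$ visits to $o$ without a push. Each such visit plays an exit with conditional probability at least $1/2$. The expected number of exits at $o$ is therefore at least $0.34\rho T$. By Lemma 3(c), inequality (1) fails at $T\ge k^h$, a contradiction.

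Only unfair rounds at $o$, guards and tolls were counted, which also proves Corollary 2. ∎

### A.2 Omitted Proofs for Section 4

For $0\le j\le h$ and $x\in[0,L]$, let
$$d_j=5L(L+h-j),\qquad\phi_j^\pm(x)=x\pm\theta_j(d_j-2x^2).$$
As before, larger depths use the values at depth $h$. We have
$$x-\sigma_j\le\phi_j^-(x)\le x\le\phi_j^+(x)\le x+\sigma_j.$$
Since $\sigma_j\le L/100$ and $\theta_j\le1/(500L)$, the derivatives of $\phi_j^\pm$ lie in $[0.99,1.01]$.

The samples are *accurate* if, for every pair with $N\ge1$ and every $j\le h$,
$$\hat r+\gamma\hat P\phi_{j+1}^+(V^*)\le\phi_j^+(Q^*)+b_j,\qquad\hat r+\gamma\hat P\phi_{j+1}^-(V^*)\ge\phi_j^-(Q^*)-b_j,\tag{8}$$
$$\mathrm{KL}(\hat P\,\|\,P)\le n\iota/N,\qquad|\hat r-r|\le\sqrt{\iota/N}.\tag{9}$$

*Proof of Lemma 5.* Regard the samples of each pair as an i.i.d. sequence drawn in advance. Fix a pair, a count $N\le\bar N$ and a depth $j\le h$. For a sample with reward $R'$ and next state $s'$, put $Z^\pm=R'+\gamma\phi_{j+1}^\pm(V^*(s'))$. Let $S=\mathrm{Var}\,V^*(s')$. Then $\mathrm{Var}\,Z^\pm\le L+2\gamma S$.

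Let $\chi=\gamma\theta_{j+1}/\theta_j$. This is $1$ for $j<h$ and $\gamma$ for $j=h$. In both cases $\chi d_{j+1}=d_j-5L$. Since $\gamma PV^*=Q^*-r$, we also have
$$\chi P[(V^*)^2]\ge\gamma S+(\gamma PV^*)^2\ge\gamma S+(Q^*)^2-2L.$$
Now $\mathbb EZ^\pm=Q^*\pm\theta_j\chi\,(d_{j+1}-2P[(V^*)^2])$. Combining these facts,
$$\mathbb EZ^++\theta_j\mathrm{Var}\,Z^+\le\phi_j^+(Q^*),\qquad\mathbb EZ^--\theta_j\mathrm{Var}\,Z^-\ge\phi_j^-(Q^*).$$

For $Z=Z^+$ or $Z^-$ we have $\theta_j|Z-\mathbb EZ|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $\mathbb Ee^{\pm\theta_j(Z-\mathbb EZ)}\le e^{\theta_j^2\mathrm{Var}Z}$. By the Chernoff bound, each inequality in (8) fails with probability at most $e^{-\iota}$.

The method of types gives $\mathbb P(\mathrm{KL}(\hat P\|P)>x)\le(N+1)^ne^{-Nx}$ [2, Theorem 11.2.1]. With Hoeffding's inequality, each inequality in (9) therefore fails with probability at most $(\bar N+1)e^{-\iota}$. There are at most $6hnk\bar N$ inequalities in all, so they hold simultaneously with probability at least $1-\delta_0$.

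Accurate samples satisfy
$$\overline Q_j\ge\phi_j^-(Q^*),\qquad\underline Q_j\le\phi_j^+(Q^*).\tag{10}$$
Indeed, (10) at depth $j+1$ implies the same bounds for state values, because $\phi^\pm_{j+1}$ are increasing. Then (8) gives (10) at depth $j$. Clipping to $[0,L]$ and the convention for $N=0$ preserve these bounds. To start the induction at depth $h$, apply this step to the fixed-point iterations begun from $L$ and from $0$.

For a certified pair, (10) gives $|\tilde Q-Q^*|\le\alpha/5+\sigma_0\le\alpha/4$. This proves (a).

The expected score depends only on saturated pairs. For these, (9) and Pinsker's inequality give $\|\hat P-P\|_1\le\sqrt{2n\iota/\bar N}$. Backward induction over the $T^*$ rounds bounds the error in the score by
$$T^*\Big(\sqrt{\iota/\bar N}+T^*\sqrt{2n\iota/\bar N}\Big)\le3(T^*)^2\sqrt{n\iota/\bar N}.$$
By (2), this is at most $\epsilon T^*/8$, which proves (b). ∎

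*Proof of Lemma 6.* We use one potential to track both the width of the estimates and their optimism. On pairs, let
$$Y_j=(\overline Q_j-\underline Q_j)+(\overline Q_j-\phi_j^+(Q^*)+2\sigma_j).$$
Define $Y_j$ on states by the same formula with $V$ in place of $Q$. By (10), both brackets are nonnegative and $Y_j\le3L$. If $a$ maximizes $\overline Q_j(s,\cdot)$, then
$$Y_j(s,a)\ge Y_j(s)+\tfrac12\mathrm{gap}(s,a).\tag{11}$$
For $N\ge1$, the definitions and (8) give
$$Y_j(s,a)\le\gamma\hat PY_{j+1}+4b_j+2(\sigma_j-\gamma\sigma_{j+1}).\tag{12}$$

*Passing to the true transitions.* Let $\Psi(y)=3L(e^{y/(3L)}-1)$. On $[0,3L]$ this function is convex, with $\Psi(0)=0$, $1\le\Psi'\le3$ and $\Psi\le6L$.

Let $y^*=3L\ln Pe^{Y_{j+1}/(3L)}$. Then $y^*\in[0,3L]$ and $\Psi(y^*)=P\Psi(Y_{j+1})$. The Donsker–Varadhan inequality states that $\hat Pf\le\ln Pe^f+\mathrm{KL}(\hat P\|P)$ for every $f$. With (9), it gives
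$$\hat PY_{j+1}\le y^*+3Ln\iota/N.$$
Insert this into (12), apply $\Psi$, and use $\Psi(\gamma y^*)\le\gamma\Psi(y^*)$. We obtain
$$\Psi(Y_j(s,a))\le\gamma P\Psi(Y_{j+1})+\frac{\kappa_j}{N+1}+6(\sigma_j-\gamma\sigma_{j+1}).\tag{13}$$
This also holds for $N=0$, because $\kappa_j\ge6L$.

*Unrolling along the plan.* Let $(s_j,a_j)_{j\ge0}$ be a trajectory in the true MDP that always follows the plan. Write $\psi_j$ and $\mathrm{gap}_j$ for the weight and the gap of $(s_j,a_j)$. Let $\nu\le\infty$ be the first $j$ with $\sum_{i<j}\psi_i\ge1$. Put
$$G=\mathbb E\sum_{1\le j<\nu}\gamma^j\mathrm{gap}_j,\qquad I=\mathbb E\sum_{0\le j<\nu}\gamma^j\kappa_j\psi_j.$$
We have $1/(N+1)\le\psi+1/\bar N$, $\kappa_j\le\kappa_0$ and $\sum_j\gamma^j(\sigma_j-\gamma\sigma_{j+1})=\sigma_0$, where the terms of the last sum are nonnegative. Applying (13) and (11) alternately up to step $\nu$ gives
$$\Psi(Y_0(s_0,a_0))+\frac G2\le I+\frac{L\kappa_0}{\bar N}+6\sigma_0+6L\,\mathbb E\gamma^\nu.$$
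The last term is at most $I$, by the definition of $\nu$ and because $\kappa_j\ge6L$. The two middle terms sum to at most $\alpha/10$, by (2). The first pair is uncertified, so $\Psi(Y_0(s_0,a_0))>\alpha/5$. Hence
$$\frac\alpha{10}+\frac G2\le2I.\tag{14}$$

*Comparing the plan with the probe.* The probability of playing the planned action depends only on the step. So the probe can be generated from the trajectory above together with independent coins. The coins agree with the plan at steps $0,\dots,j$ with probability
$$w_j=k^{-(j+1)}\quad(j<h),\qquad w_j=k^{-h}\gamma^{j+1-h}\quad(j\ge h).$$
Thus $\mathbb E\,\xi=\mathbb E\sum_{j<\nu}w_j\psi_j$.

We claim that $\gamma^j\kappa_j\le2(k\gamma)^h\kappa_hw_j$ for all $j$. For $j\ge h$, the right side equals $2\gamma^{j+1}\kappa_h$. For $j<h$, it equals $2(k\gamma^2)^{h-j-1}\gamma^{2j+2-h}\kappa_h$, and the claim follows from $k\gamma^2\ge2\gamma^2\ge1$ and $\kappa_j\le\gamma^{j-h}\kappa_h$.

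So $I\le2(k\gamma)^h\kappa_h\,\mathbb E\,\xi$, and (14) becomes
$$1+\frac{5G}\alpha\le k^hU\,\mathbb E\,\xi.\tag{15}$$
This proves the first assertion.

Steps $j<h$ are uniform, hence fair. At a step $j\ge h$, only the planned action is favored over another, so the step is unfair only if $\mathrm{gap}_j>\alpha$. The coins allow this step with probability $w_{j-1}=k^{-h}\gamma^{j-h}$. The expected number of unfair rounds is therefore at most
$$k^{-h}\,\mathbb E\sum_{h\le j<\nu}\gamma^{j-h}\mathbf 1[\mathrm{gap}_j>\alpha]\le k^{-h}\min\{L,\;\gamma^{-h}G/\alpha\}.$$
By (15), this is at most $U\min\{L,\gamma^{-h}\}\,\mathbb E\,\xi$. ∎
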